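# Random Walks with Periodic Uniform Restarts Are Asymptotically Minimax for Estimating Node Averages

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how to estimate the average of a real-valued node statistic in an unknown graph when following a link costs 1 and drawing a uniform node costs $c$. Suppose that upper bounds are given on the average degree and on the autocovariance of the statistic along a continuous-time random walk. The second bound may be any mixture of decaying exponentials plus a positive constant. We determine the minimax mean squared error over all adaptive crawlers, including its leading constant, as the expected budget grows. It is attained by a reweighted random walk that restarts at fixed intervals.

The key inequality holds on every graph: no branching walk of prescribed shape gives a better unbiased linear estimate than a single walk of the same total length. Under moment bounds, the optimal accuracy can be reached without tuning. We also address the open question of how to choose the restart weight in the walk of Avrachenkov, Ribeiro and Towsley. On a graph of average degree $\bar d$, the weight $2\bar d/c$ is within a factor 3 of the minimax constant for every statistic, and no choice that ignores the statistic guarantees a smaller factor.

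**Key-words:** Network Sampling, Random Walk, Uniform Restart, Minimax Estimation, Branching Walk

## 1 Introduction

A large social network or peer-to-peer overlay can usually be observed in two ways. Following a link is cheap, but neighbors resemble one another, and a crawl may remain in one community for a long time [12]. Drawing a uniform node avoids this problem but is expensive, for instance because most user identifiers are unassigned.

Avrachenkov, Ribeiro and Towsley [3] combined the two operations in the *random walk with uniform restarts* (RWuR). From a node of degree $d_v$, it jumps to a uniform node with probability $\alpha/(d_v+\alpha)$ and otherwise moves to a uniform neighbor. They showed that restarts widen the spectral gap of regular graphs and of certain two-cluster graphs. Further sufficient conditions appear in [2]. In the experiments of [3], the error can first fall and then rise as $\alpha$ grows, and the best $\alpha$ was left open.

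Behind the choice of $\alpha$ lies a larger question, since a crawler need not be a walk. It can branch, return to earlier nodes, react to the values it has seen, and process its data in any way. What is the best accuracy that a given budget can buy, and does a walk with restarts achieve it?

Parts of the answer are known. Chierichetti and Haddadan [5] found the order of the worst-case cost, in terms of mixing time and average degree, when uniform nodes are unavailable. In respondent-driven sampling, branching inflates the variance of the sample mean [8, 14], but Roch and Rohe [13] showed that generalized least squares can remove this inflation. When only one eigenvalue is involved, their estimator is equally accurate on all trees of the same size. It is therefore not obvious that walks are best, even among non-adaptive designs.

*We determine the asymptotic minimax error over all adaptive crawlers, with its exact constant, and show that a random walk with periodic uniform restarts attains it.* The worst case is taken over graphs and real-valued statistics that satisfy given bounds on average degree and autocovariance, where the latter bound has a positive limit. We do not claim that the walk beats every specialized algorithm on each individual graph.

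An *instance* is a finite simple graph $G=(V,E)$ with $n$ nodes, possibly disconnected, together with a function $h:V\to\mathbb R$. Its average degree is $\bar d_G$, and the goal is to estimate

$$\theta=\frac1n\sum_{v\in V}h(v). \tag{1}$$

A *crawler* is any randomized adaptive algorithm that uses two operations. A *restart* costs $c\ge1$ and visits a uniform node. A *step* costs 1 and visits any chosen neighbor of any node visited so far. A visit reveals the identifier of the node, its value of $h$, and the identifiers of all its neighbors. The crawler may know $n$, and its memory and computation are unrestricted.

### Correlation Profile and Estimation Error

Let $L$ be the combinatorial Laplacian of $G$, and let $(Y_s)$ be the continuous-time walk with generator $-L$. It waits at $v$ for an exponential time of rate $d_v$ and then moves to a uniform neighbor. The waiting is simulated and costs nothing. The uniform distribution is stationary for this walk, which is why it was used for peer sampling in [11].

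Start the walk at a uniform node. It makes $\bar d_Gt$ steps on average by time $t$. With $\bar h=h-\theta$,

$$r_{G,h}(s):=\operatorname{Cov}\big(h(Y_0),h(Y_s)\big)=\frac1n\bar h^Te^{-sL}\bar h=\int e^{-\lambda s}\mu(d\lambda), \tag{2}$$

where $\mu$ is a finite measure on the spectrum of $L$. We call any function $r(s)=\int e^{-\lambda s}\mu(d\lambda)$, with $\mu$ a finite nonzero measure on $[0,\infty)$, a *profile*. Profiles are positive, continuous, nonincreasing and convex. We ignore the trivial case of constant $h$.

A *tour* of duration $t$ consists of one restart followed by the walk on $[0,t]$. For a probability measure $w$ on $[0,t]$, the estimate $Z=\int h(Y_s)\,w(ds)$ is unbiased. When the profile is $r$, the smallest variance of such an estimate is

$$\sigma_r^2(t)=\min_w\iint r(|s-s'|)\,w(ds)\,w(ds'). \tag{3}$$

A budget $B$ pays for about $B/(c+\bar dt)$ independent tours when the average degree is $\bar d$. Optimizing $t$ therefore gives a mean squared error (MSE) of about $W/B$, where

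$$W(\bar d,r)=\inf_{t\ge0}\,(c+\bar d\,t)\,\sigma_r^2(t). \tag{4}$$

The choice $t=0$ is uniform sampling, and $t\to\infty$ is a pure walk. Section 2 shows that $W$ is the minimax constant and compares RWuR with it. Section 3 evaluates it in examples.

## 2 Optimal crawling by periodic restart

We first compare a tour with its branching versions. Let $\mathcal T$ be a finite metric tree with total length $t$ and distance $\rho$. Start the walk at a uniform node and run it along $\mathcal T$, continuing independently along the different edges at each branch point. This assigns a node $Y_x$ to every $x\in\mathcal T$. The expected cost is $c+\bar d_Gt$, as for a tour.

For a finite signed measure $w$ on $\mathcal T$ of total mass 1, the estimate $\int h(Y_x)\,w(dx)$ is unbiased. Since $L$ is symmetric, its variance is

$$\mathcal E_r(w)=\iint r(\rho(x,y))\,w(dx)\,w(dy), \tag{5}$$

with $r=r_{G,h}$.

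Root $\mathcal T$ at a point $o$ such that every component of $\mathcal T\setminus\{o\}$ has length at most $S:=t/2$. A minimizer of $\int\rho(o,x)\,dx$ has this property, and we regard it as a vertex. Functions on $\mathcal T$ will be Lipschitz, and derivatives are taken away from $o$. Integrals with no measure indicated are with respect to length.

We begin with a single exponential $r(s)=e^{-\lambda s}$, $\lambda>0$, and write $\mathcal E_\lambda$ for (5). Define

$$Q_\lambda(f)=f(o)^2+\frac1{2\lambda}\int(f'+\lambda f)^2,\qquad 
m_\lambda(x)=\int_{\{y:\,x\in[o,y]\}}e^{-\lambda\rho(x,y)}\,w(dy).$$

Direct integration along paths from the root gives

$$f(y)=e^{-\lambda\rho(o,y)}f(o)+\int_{[o,y]}e^{-\lambda\rho(x,y)}(f'+\lambda f)(x)\,dx,$$

$$e^{-\lambda\rho(y,z)}=e^{-\lambda(\rho(o,y)+\rho(o,z))}+2\lambda\int_{[o,y]\cap[o,z]}e^{-\lambda(\rho(x,y)+\rho(x,z))}\,dx .$$

Integrating these identities against $w$, we obtain

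$$\int f\,dw=f(o)m_\lambda(o)+\int(f'+\lambda f)m_\lambda,\qquad 
\mathcal E_\lambda(w)=m_\lambda(o)^2+2\lambda\int m_\lambda^2. \tag{6}$$

The Cauchy–Schwarz inequality now yields

$$\Big(\int f\,dw\Big)^2\le Q_\lambda(f)\,\mathcal E_\lambda(w). \tag{7}$$

Taking $f=1$ gives $\mathcal E_\lambda(w)\ge2/(2+\lambda t)$. Equality holds for

$$w=\frac{\lambda\,dx+\sum_p(2-\deg p)\,\delta_p}{2+\lambda t},$$

where $p$ runs over the vertices of $\mathcal T$, because then $m_\lambda=1/(2+\lambda t)$ away from the root and $m_\lambda(o)=2/(2+\lambda t)$. So for one exponential *all trees tie*. This is the continuous version of the observation in [13]. For a general profile it follows that

$$\sigma_r^2(t)\ge\int\frac{2}{2+\lambda t}\,\mu(d\lambda), \tag{8}$$

with equality when $\mu$ is a point mass.

For a mixture of exponentials, one choice of weights must serve all eigenvalues at once, and the shape of the tree matters. We need two lemmas. The first is classical [9, 10]; see also [1].

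**Lemma 2.1** *The minimum in (3) is attained by a measure $w$ that is symmetric about $t/2$ and satisfies $\int r(|s-s'|)\,w(ds')=\sigma_r^2(t)$ for all $s\in[0,t]$.*

**Proof.** A minimizer exists by weak compactness. The functional is convex by (6), so we may symmetrize the minimizer.

Put $\phi(s)=\int r(|s-s'|)\,w(ds')$. Perturbing $w$ toward $\delta_s$ shows that $\phi(s)\ge\sigma_r^2(t)$. Since $\int\phi\,dw=\sigma_r^2(t)$ and $\phi$ is continuous, equality holds on the support of $w$. On a gap between two support points, $\phi$ is convex. Beyond the extreme support points, it is nonincreasing in the outward direction. Hence $\phi\le\sigma_r^2(t)$ everywhere. □

The second lemma contains the main idea. Define

$$\kappa(g)=g(o)+\frac12\int g'.$$

On a segment, $\kappa(g)$ is the average of the two end values. In particular, $\kappa(g^2)=\kappa(g)^2$ for symmetric $g$. The lemma finds a substitute for the symmetric functions on an arbitrary tree. It is essential that one space works for all $\omega$.

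**Lemma 2.2** *If $t>0$, there is a linear space $\mathcal S$ of functions on $\mathcal T$, containing the constants, with the following properties.*

*(i) Every $g\in\mathcal S$ satisfies $\kappa(g^2)\le\kappa(g)^2$.*

*(ii) For every $\omega>0$, some $g_\omega\in\mathcal S$ satisfies $\kappa(g_\omega)=1$ and*
$$\int\big((g_\omega')^2+\omega^2g_\omega^2\big)\le2\omega\tanh(\omega S).$$

**Proof.** A *branch* at a vertex consists of one edge leaving it away from the root, together with everything beyond that edge. The *mean slope* of $g$ on a branch $H$ of length $s$ is $s^{-1}\int_Hg'$. Let $\mathcal S$ consist of the functions for which, at each vertex, all branches have the same mean slope. This is a linear space containing the constants.

*Part (i).* Let $g\in\mathcal S$ have value $x$ at the base of a branch $H$, and put $\delta=\int_Hg'$. We claim that

$$\int_H(g^2)'\le(x+\delta)^2-x^2 .$$

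Let $x_1$ be the value at the far end of the first edge. Let $\delta_i$ be the integrals of $g'$ over the branches that start there, if any. The $\delta_i$ have a common sign, and $x+\delta=x_1+\sum_i\delta_i$. By induction on the number of edges,

$$\int_H(g^2)'\le x_1^2-x^2+\sum_i(2x_1\delta_i+\delta_i^2)\le\Big(x_1+\sum_i\delta_i\Big)^2-x^2,$$

which proves the claim.

Now let $x=g(o)$, and let $m$ be the common mean slope at the root. The root branches have lengths $s_i\le S$ with sum $2S$. Therefore

$$\kappa(g^2)\le x^2+\frac12\sum_i(2xs_im+s_i^2m^2)\le(x+Sm)^2=\kappa(g)^2 .$$

*Part (ii).* Stretching the tree preserves both $\mathcal S$ and $\kappa$, so we may assume $\omega=1$. Call $\int((g')^2+g^2)$ the *action* of $g$.

Let $\psi$ solve $\psi''=\psi$ on $[0,s]$, with $\psi(0)=x$ and $\psi(s)=x+sm$. Its action is $s\,e(s;x,m)$, where

$$e(s;x,m)=m^2s\coth s+2x\Big(\frac xs+m\Big)\tanh\frac s2 .$$

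Call $(s,x,m)$ *admissible* if $\psi(0)\ge0$ and $\psi'(0)\ge0$. Equivalently, $x\ge0$ and $m\ge x(\cosh s-1)/s$. The function $(\cosh s-1)/s$ is increasing, so decreasing $s$ preserves admissibility. Moreover, at an admissible triple,

$$\frac{\partial e}{\partial s}=m^2(s\coth s)'+\frac{x}{\cosh^2(s/2)}\Big(m-x\,\frac{\sinh s-s}{s^2}\Big)\ge0,$$

because $s\coth s$ is increasing and $\sinh s-s\le s(\cosh s-1)$. Thus

$$e(s';x,m)\le e(s;x,m)\quad\text{if $(s,x,m)$ is admissible and }0<s'\le s. \tag{9}$$

We claim the following for every branch $H$ of length $s$ and every admissible $(s,x,m)$. There is a function on $H$ with base value $x$, mean slope $m$ and action at most $s\,e(s;x,m)$ that satisfies the constraints of $\mathcal S$ inside $H$.

To construct it, use $\psi$ on the first edge, whose length we call $a$. If $a=s$, we are done. Otherwise put

$$x_1=\psi(a),\qquad m_1=\frac{\psi(s)-\psi(a)}{s-a}.$$

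The triple $(s-a,x_1,m_1)$ is admissible, since $\psi$ and $\psi'$ remain nonnegative. The next branches have lengths $s_i$ with sum $s-a$. Apply the induction hypothesis to each of them with $(s_i,x_1,m_1)$. By (9), their total action is at most $(s-a)\,e(s-a;x_1,m_1)$, which is the action of $\psi$ on $[a,s]$. The integral of the derivative over $H$ is $\psi(s)-\psi(0)=sm$. This proves the claim.

Finally, take $x=1/\cosh S$ and $m=(1-x)/S$. The triple $(S,x,m)$ is admissible and corresponds to $\psi(u)=\cosh u/\cosh S$, whose action is $\tanh S$. Apply the claim to each root branch with these values of $x$ and $m$. The resulting function lies in $\mathcal S$ and has $\kappa(g)=x+Sm=1$. By (9), its action is at most $2S\,e(S;x,m)=2\tanh S$. □

We can now show that branching never helps, even when negative weights are allowed.

**Theorem 2.3** *For every profile $r$, every finite metric tree of total length $t$, and every finite signed measure $w$ of total mass 1 on that tree,*

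$$\mathcal E_r(w)\ge\sigma_r^2(t). \tag{10}$$

*Moreover, $1/\sigma_r^2(t)$ is a concave function of $t$.*

**Proof.** Both assertions are preserved under locally uniform limits of profiles. We may therefore assume that $r(s)=\sum_{j=1}^J\mu_je^{-\lambda_js}$ with all $\mu_j,\lambda_j>0$. Inequality (10) is trivial for $t=0$, and $\sigma_r^2$ is continuous, as one sees by rescaling (3) to $[0,1]$. So let $t>0$.

Consider $F=(f_1,\dots,f_J)$ on $\mathcal T$ with $\sum_jf_j\equiv1$, and put $I(F)=\sum_jQ_{\lambda_j}(f_j)/\mu_j$. By (7) and the Cauchy–Schwarz inequality,

$$1=\Big(\sum_j\int f_j\,dw\Big)^2\le I(F)\,\mathcal E_r(w). \tag{11}$$

It suffices to find such an $F$ with $I(F)\le1/\sigma_r^2(t)$.

Introduce three positive definite quadratic forms on $\mathbb R^J$:

$$\Gamma_0(z)=\sum_j\frac{z_j^2}{\mu_j},\qquad 
\Gamma_1(z)=\sum_j\frac{z_j^2}{2\lambda_j\mu_j},\qquad 
\Gamma_2(z)=\sum_j\frac{\lambda_jz_j^2}{2\mu_j}.$$

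Expanding the square in $Q_\lambda$ gives

$$I(F)=\kappa(\Gamma_0(F))+\int\big(\Gamma_1(F')+\Gamma_2(F)\big).$$

Let $z^*$ minimize $\Gamma_2$ on the hyperplane $\sum_jz_j=1$. Then $z^*$ is $\Gamma_2$-orthogonal to the subspace $\sum_jz_j=0$. Choose a basis $b_1,\dots,b_{J-1}$ of that subspace which is orthonormal for $\Gamma_1$ and orthogonal for $\Gamma_2$, and put $\omega_k=\sqrt{\Gamma_2(b_k)}$. Writing $F=z^*+\sum_kg_kb_k$, we get

$$I(F)=\kappa(\Gamma_0(F))+t\,\Gamma_2(z^*)+\sum_k\int\big((g_k')^2+\omega_k^2g_k^2\big). \tag{12}$$

For $y\in\mathbb R^{J-1}$, define

$$\Phi(y,t)=\Gamma_0\Big(z^*+\sum_ky_kb_k\Big)+t\,\Gamma_2(z^*)+\sum_k2\omega_k\tanh\Big(\frac{\omega_kt}2\Big)y_k^2 .$$

On any tree, choose $g_k=y_kg_{\omega_k}$ using Lemma 2.2. Each coordinate of $F$ then lies in $\mathcal S$, so

$$\kappa(\Gamma_0(F))\le\Gamma_0(\kappa(F))=\Gamma_0\Big(z^*+\sum_ky_kb_k\Big).$$

By (12), $I(F)\le\Phi(y,t)$. By (11),

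$$1/\mathcal E_r(w)\le\min_y\Phi(y,t). \tag{13}$$

It remains to identify this minimum. Take the segment $[-S,S]$ with the measure $w_*$ from Lemma 2.1, and set

$$f_j(x)=\frac{\mu_j}{\sigma_r^2(t)}\int e^{-\lambda_j|x-x'|}\,w_*(dx').$$

These functions are symmetric and sum to 1. With $m_{\lambda_j}$ computed from $w_*$, they satisfy

$$f_j(o)=\frac{\mu_jm_{\lambda_j}(o)}{\sigma_r^2(t)},\qquad 
f_j'+\lambda_jf_j=\frac{2\lambda_j\mu_jm_{\lambda_j}}{\sigma_r^2(t)}\quad\text{a.e.}$$

Hence (6) gives $I(F)=1/\sigma_r^2(t)$.

Let $y_k$ be the common value of the corresponding $g_k$ at $\pm S$. The first term of (12) then equals the first term of $\Phi(y,t)$. Among functions with these end values, the $k$th integral in (12) is minimized by a multiple of $\cosh(\omega_kx)$, with value $2\omega_k\tanh(\omega_kS)y_k^2$. Thus $\Phi(y,t)\le1/\sigma_r^2(t)$, and (13) gives (10).

Applying (13) to $w_*$ itself shows that $1/\sigma_r^2(t)=\min_y\Phi(y,t)$. This is a minimum of concave functions of $t$, so it is concave. □

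By concavity, the sublevel sets of $t\mapsto(c+\bar dt)\sigma_r^2(t)$ are intervals. For periodic restarts, the error is therefore either monotone in the restart period or first falls and then rises. The latter is the shape observed for RWuR in [3].

Theorem 2.3 concerns fixed trees and linear estimates. Our main result removes both restrictions.

**Theorem 2.4** *Let $\bar d>0$, and let $r$ be a profile with $r(\infty)>0$. Let $\mathcal C$ be the class of all instances, of any size, such that $\bar d_G\le\bar d$ and $r_{G,h}(s)\le r(s)$ for all $s\ge0$. Let $R(B)$ be the infimum of the worst-case MSE on $\mathcal C$, taken over all crawlers whose expected cost is at most $B$ on every instance in $\mathcal C$. Then*

$$\lim_{B\to\infty}B\,R(B)=W(\bar d,r). \tag{14}$$

*The limit is attained by averaging independent tours of one fixed duration.*

**Proof.** The function in (4) is continuous, and it tends to infinity because $\sigma_r^2(t)\ge r(\infty)>0$. Let $t$ minimize it, and let $w$ attain (3). Since $w\ge0$, the estimate from one tour has variance at most $\sigma_r^2(t)$ on every instance in $\mathcal C$. Its expected cost is at most $c+\bar dt$. Averaging $\lfloor B/(c+\bar dt)\rfloor$ tours proves the upper bound. The lower bound is proved in the Appendix. □

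The condition $r(\infty)>0$ allows some variance, however small, between connected components. For an arbitrary profile, the theorem applies to $r+\varepsilon$ for every $\varepsilon>0$. Since $\sigma_{r+\varepsilon}^2=\sigma_r^2+\varepsilon$, the limit $W(\bar d,r+\varepsilon)$ decreases to $W(\bar d,r)$ as $\varepsilon\downarrow0$. In this sense

$$W_{G,h}:=W(\bar d_G,r_{G,h})$$

is the minimax constant for instances that are no denser and no more correlated than $(G,h)$.

The best duration and weights depend on the profile, which is unknown in practice. They can be learned at negligible cost, uniformly in the size of the graph.

**Theorem 2.5** *There is a crawler, given only $B$ and $c$, with the following property. Fix any $K\ge1$. As $B\to\infty$, uniformly over all instances with*

$$\frac1n\sum_vh(v)^4\le K,\qquad\frac1n\sum_vd_v^2\le K,\qquad\bar d_G\ge\frac1K,$$

*its expected cost is at most $(1+o(1))B$ and its MSE is at most $(W_{G,h}+o(1))/B$.*

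**Proof.** Enumerate the pairs $(t_j,w_j)$ in which $t_j\ge0$ is rational and $w_j$ is a probability measure with rational masses at finitely many rational points of $[0,t_j]$. Let $\tau_j$ be the variance of the corresponding estimate $Z$. Let $J$ be the largest integer with $\sum_{j\le J}(1+t_j)\le B^{1/8}$, and put $b=\lceil\sqrt B\rceil$. Write $\bar d=\bar d_G$ and $r=r_{G,h}$. Implied constants depend only on $K$ and $c$.

The crawler first estimates $\bar d$ by the average degree $\hat d$ of $b$ uniform nodes. Independently, it estimates each $\tau_j$, $j\le J$, by the average $\hat\tau_j$ of $b$ copies of $(Z-Z')^2/2$, where $Z$ and $Z'$ come from independent tours. These estimates are unbiased. Their standard deviations are $O(B^{-1/4})$, since $EZ^4\le K$ by Jensen's inequality. This pilot phase has expected cost $O(B^{5/8})$.

The crawler then chooses the index $i\le J$ that minimizes $(c+\hat dt_i)\hat\tau_i$. It returns the average of $\lceil B/(c+\hat dt_i)\rceil$ fresh tours of that type. Their expected cost is at most

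$$B\big(1+B^{1/8}E|\hat d-\bar d|\big)+O(B^{1/8})=(1+o(1))B .$$

For every $j\le J$, the choice of $i$ gives

$$B\cdot\mathrm{MSE}\le E[(c+\hat dt_i)\tau_i]\le(c+\bar dt_j)\tau_j+\sum_{k\le J}(c+\bar dt_k)\,E|\hat\tau_k-\tau_k| .$$

The last sum is $O(B^{-1/8})$.

It remains to show that $\min_{j\le J}(c+\bar dt_j)\tau_j\le W_{G,h}+o(1)$ uniformly. By concavity of $1/\sigma_r^2$, the function $t\sigma_r^2(t)$ is nondecreasing. Restricting (4) to $t\le T$ therefore loses at most a factor $1+cK/T$, while $W_{G,h}\le c\,r(0)\le c\sqrt K$.

The walk moves by time $s$ with probability at most $\bar ds$, so

$$r(0)-r(s)=\tfrac12E\big(h(Y_0)-h(Y_s)\big)^2\le2\sqrt{K\bar ds}.$$

Since $r$ is convex and nonincreasing and $\bar d\le\sqrt K$, these profiles are uniformly bounded and equicontinuous. Moving the mass of $w$ down to a fine rational grid and rounding the masses thus changes the variance by a uniformly small amount and does not lengthen the tour. For fixed $T$ and fixed precision, this produces finitely many pairs. All of them have index at most $J$ when $B$ is large. □

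We now return to RWuR and its parameter $\alpha$. Its stationary distribution is proportional to $d_v+\alpha$ [3], so from the visited nodes $X_i$ one forms the estimate

$$\hat\theta=\frac{\sum_ih(X_i)/(d_{X_i}+\alpha)}{\sum_i1/(d_{X_i}+\alpha)}.$$

The segments between restarts are independent and identically distributed. After $k$ segments, $\sqrt k(\hat\theta-\theta)$ is asymptotically normal. Let $V_\alpha$ be its limiting variance multiplied by the expected cost of a segment. This is the counterpart of $W$ for RWuR.

**Theorem 2.6** *For every instance with at least one edge,*

$$\inf_{\alpha>0}V_\alpha\le2\,W_{G,h},\qquad\text{and}\qquad V_\alpha\le3\,W_{G,h}\quad\text{for }\alpha=\frac{2\bar d_G}c. \tag{15}$$

*Conversely, for every $\eta>0$ there are a graph, a cost $c$ and two statistics such that every $\alpha>0$ gives $V_\alpha\ge(3-\eta)W_{G,h}$ for at least one of them.*

**Proof.** Write $\bar d=\bar d_G$, and let $D$ be the diagonal matrix of degrees. The Green matrix of the walk stopped at its first restart is $(L+\alpha I)^{-1}(D+\alpha I)$. A segment therefore visits $v$ on average $(d_v+\alpha)/(n\alpha)$ times. Its expected cost is $c+\bar d/\alpha$, and it adds $1/\alpha$ on average to the denominator of $\hat\theta$.

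Let $a_i=\bar h(X_i)/(d_{X_i}+\alpha)$, and let $A=\sum_ia_i$ over one segment. Then $EA=0$. For a segment started at $v$, the mean of $A$ is $((L+\alpha I)^{-1}\bar h)_v$. Using $A^2=\sum_i\big(2a_i\sum_{k\ge i}a_k-a_i^2\big)$, we obtain

$$V_\alpha=\Big(c+\frac{\bar d}\alpha\Big)\alpha^2EA^2=\frac{\bar d+c\alpha}n\,\bar h^T\big[2(L+\alpha I)^{-1}-(D+\alpha I)^{-1}\big]\bar h\le\int\frac{2(\bar d+c\alpha)}{\lambda+\alpha}\,\mu(d\lambda). \tag{16}$$

For $t>0$ and $\alpha=2/t$, inequality (8) bounds the right side by $2(c+\bar dt)\sigma_r^2(t)$, where $r=r_{G,h}$. This proves the first claim.

Inequality (8) also gives

$$W_{G,h}\ge U:=\int\min\Big\{c,\frac{2\bar d}\lambda\Big\}\,\mu(d\lambda). \tag{17}$$

For $\alpha=2\bar d/c$, the integrand in (16) is $6\bar d/(\lambda+2\bar d/c)\le3\min\{c,2\bar d/\lambda\}$. This proves the second claim.

For the converse, take two disjoint cycles of length $\ell\to\infty$. Put $\lambda=2-2\cos(2\pi/\ell)$ and $c=\lambda^{-2}$. Let $h_1$ equal $1$ on one cycle and $-1$ on the other. Let $h_2$ be an eigenvector for $\lambda$ with unit variance. The equality case of (8) gives $W_{G,h_1}=c$ and, for large $\ell$, $W_{G,h_2}=4/\lambda$. By (16), the two ratios $V_\alpha/W$ are

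$$\Big(1+\frac2{c\alpha}\Big)\Big(2-\frac\alpha{2+\alpha}\Big)\qquad\text{and}\qquad\frac{\lambda(2+c\alpha)}{4(\lambda+\alpha)}\Big(2-\frac{\lambda+\alpha}{2+\alpha}\Big).$$

For $\alpha\le4/c$, the first ratio is at least $3-o(1)$.

In the second ratio, the first factor increases with $\alpha$. It equals $3/2-o(1)$ at $\alpha=4/c$ and tends to infinity at $\alpha=\lambda$. The second factor is at least $2-\lambda$ for $\alpha\le\lambda$ and is always at least 1. Hence the second ratio is at least $3-o(1)$ for all $\alpha\ge4/c$. □

RWuR spends a fraction $c\alpha/(\bar d_G+c\alpha)$ of its budget on restarts. The choice in (15) thus amounts to a simple rule: *spend two thirds of the budget on restarts.*

## 3 Worked Examples

The following values are calculated from (4). They are not simulation results.

**One time scale.** Let $r(s)=be^{-\lambda s}$ and put $c_0=2\bar d/\lambda$. Then $W=b\min\{c,c_0\}$. Thus $c_0$ is the price of one effectively independent sample obtained by walking. The best design is either uniform sampling or the limit of a pure walk, so combining them helps only when several time scales are present.

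**Components with internal mixing.** Let $r(s)=a+be^{-\lambda s}$, where $a>0$ is the variance between components. With $x=1+\lambda t/2$, the function in (4) is $(c-c_0+c_0x)(a+b/x)$. If $b(c-c_0)\ge ac_0$, its minimum is

$$W=\Big(\sqrt{a(c-c_0)}+\sqrt{bc_0}\Big)^2 .$$

This has the form of the classical allocation formula for two-stage sampling [6]. Theorem 2.4 shows that no adaptive crawler improves on it in the worst case.

For $a=0.01$, $b=0.99$, $c=1000$ and $c_0=10$, the best tours make 980 steps on average and $W=39.6$. Uniform sampling has constant 1000, and a walk without restarts need not converge to $\theta$ at all.

**Many time scales.** Tours of duration $t=c/\bar d$ with uniform weights have expected cost $2c$ and variance at most $\int\min\{1,2/(\lambda t)\}\,\mu(d\lambda)$. Together with (8), this gives

$$U\le W\le2U$$

for every profile, with $U$ as in (17). For $r(s)=(1+s)^{-\beta}$ with fixed $0<\beta<1$, the measure $\mu$ is a Gamma distribution, and $W$ has order $c^{1-\beta}\bar d^{\,\beta}$ when $c\ge\bar d$. The gain over uniform sampling is then a power of $c/\bar d$.

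## 4 Conclusions and Future Work

Given bounds on the average degree and the correlation profile, with the profile bound having a positive limit, a reweighted walk with periodic uniform restarts is asymptotically minimax among all crawlers. Branching, memory, adaptivity and nonlinear estimation do not improve even the leading constant. RWuR with $\alpha=2\bar d_G/c$ is always within a factor 3 of that constant.

The instances in our lower bound are large and disconnected, and their statistics are unbounded. The exact constant may be smaller if the graph is known to be connected, or if the statistic is known to be an indicator or a function of the degree. We leave these cases open.

## Appendix: Proof of the Lower Bound in Theorem 2.4

We construct random instances in $\mathcal C$ on which a crawler sees a Gaussian field with unknown mean on a forest. The information that it collects depends only on the shapes of the trees it explores. Theorem 2.3 bounds that information by their cost.

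**Step 1: a finite mixture.** Fix $\eta\in(0,1)$ and put $\varepsilon=\eta\,r(\infty)/5$. We construct $\tilde r(s)=\sum_{j=1}^J\mu_je^{-\lambda_js}$, with all $\mu_j,\lambda_j>0$, such that

$$\tilde r\le r-3\varepsilon,\qquad\tilde W:=W(\bar d,\tilde r)\ge(1-\eta)W(\bar d,r). \tag{18}$$

Round the rates of $(1-\eta)r$ down to a finite grid consisting of 0 and a sufficiently long and fine geometric progression. This gives a finite mixture between $(1-\eta)r$ and $(1-\eta)r+\varepsilon$. Add $\varepsilon$ to it, and let $\mu_0\ge\varepsilon$ be the resulting constant term. Replace that term by $\mu_0e^{-\lambda_0s}$, with $\lambda_0>0$ to be chosen, and call the result $\tilde r$.

The first inequality in (18) holds because $\eta r\ge5\varepsilon$. Also $\tilde r\ge(1-\eta)r$ on $[0,T]$, where $T=\varepsilon/(\mu_0\lambda_0)$. Hence $\sigma_{\tilde r}^2(t)\ge(1-\eta)\sigma_r^2(t)$ for $t\le T$. For $t>T$, inequality (8) gives

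$$(c+\bar dt)\,\sigma_{\tilde r}^2(t)\ge\frac{2\mu_0\bar dT}{2+\lambda_0T}\ge\frac{2\bar d\varepsilon}{3\lambda_0}.$$

So (18) holds when $\lambda_0$ is small enough.

**Step 2: a random block and its local limit.** Fix $d\ge\bar d$, to be chosen large, and put $a_j=e^{-\lambda_j/d}$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^J$. Let $k(z,\cdot)$ be the density, relative to $\gamma$, of the Gaussian law with independent coordinates of means $a_jz_j$ and variances $1-a_j^2$. This kernel is symmetric, and $\int k(z,z')\,\gamma(dz')=1$.

An *active block* has $n$ nodes with independent marks $z_v\sim\gamma$. Given the marks, each pair $uv$ is an edge independently with probability

$$p(z_u,z_v)=\min\{1,\,d\,k(z_u,z_v)/n\}.$$

This is an inhomogeneous random graph in the sense of [4]. The expected degree of a node is strictly less than $d$. Put $X_v=\sum_j\sqrt{\mu_j}\,z_{v,j}$.

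The *depth-$K$ view* from a node consists of the marked nodes within distance $K$ and all edges with an endpoint at distance less than $K$. We claim that, as $n\to\infty$, the view from a uniform node converges in total variation to the view from the root of the following marked tree. The tree is Galton–Watson with Poisson$(d)$ offspring. The root has a mark drawn from $\gamma$, and the children of a node with mark $z$ have independent marks drawn from $k(z,\cdot)\gamma$.

To verify the claim, order children at random. Fix an ordered tree of depth at most $K$ with $N$ nodes. Let $\mathcal U$ be its set of nodes at depth less than $K$, and let $b_u$ be their offspring numbers. The density, relative to $\gamma^{\otimes N}$, of seeing this tree with given marks is

$$(1+o(1))\,\frac{n^{N-1}}{\prod_{u\in\mathcal U}b_u!}\prod_{\text{edges }uv}p(z_u,z_v)\left(\int\prod_{u\in\mathcal U}\big(1-p(z_u,z)\big)\,\gamma(dz)\right)^{n-N}.$$

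By dominated convergence, the last factor tends to $e^{-d|\mathcal U|}$. The density thus converges pointwise to

$$\prod_{u\in\mathcal U}\frac{e^{-d}d^{b_u}}{b_u!}\prod_{\text{edges }uv}k(z_u,z_v),$$

which is the density of the marked tree. Scheffé's lemma proves the claim.

Conditionally on the shape of the limiting tree, $X$ is a centered Gaussian field with

$$\operatorname{Cov}(X_u,X_v)=\tilde r\big(\operatorname{dist}(u,v)/d\big). \tag{19}$$

**Step 3: the profile of a block.** Run $(Y_s)$ from a uniform node of an active block, and put $\phi_n(s)=E[X_{Y_0}X_{Y_s}]$. We claim that for each $s$,

$$\lim_{d\to\infty}\lim_{n\to\infty}\phi_n(s)=\tilde r(s). \tag{20}$$

Let $N_s$ be the number of steps made by time $s$. Each $Y_u$ is uniform, so $EN_s\le ds$. The martingale $N_s-\int_0^sd_{Y_u}\,du$ also has second moment at most $ds$. Consequently

$$E|N_s-ds|\le\sqrt{ds}+s\,E|d_{Y_0}-d|.$$

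Since $Ed_{Y_0}\le d$, we have $E|d_{Y_0}-d|\le2E(d-d_{Y_0})_+$. By Step 2, the right side converges to the mean absolute deviation of a Poisson$(d)$ variable, which is at most $\sqrt d$.

The first $K$ steps depend only on the depth-$K$ view, and $P(N_s\ge K)\le ds/K$. Therefore $(N_s,X_{Y_0},X_{Y_s})$ converges in law to its counterpart on the tree. Both $X_{Y_0}$ and $X_{Y_s}$ are Gaussian with variance $\tilde r(0)$, so their product is uniformly integrable. By (19),

$$\phi_n(s)\longrightarrow E\,\tilde r\big(\operatorname{dist}(Y_0,Y_s)/d\big),$$

where the expectation is now on the tree.

On the tree, Fatou's lemma gives $E|N_s-ds|\le\sqrt{ds}+s\sqrt d$. Steps toward the root occur at rate at most 1, so $E[N_s-\operatorname{dist}(Y_0,Y_s)]\le2s$. Hence $\operatorname{dist}(Y_0,Y_s)/d\to s$ in mean as $d\to\infty$, which proves (20).

**Step 4: the instances.** Choose $0=s_0<\dots<s_\ell<s_{\ell+1}=\infty$ with $r(s_i)-r(s_{i+1})\le\varepsilon$. By (20), we can fix $d$ so that $\phi_n(s_i)<\tilde r(s_i)+\varepsilon$ for all $i\le\ell$ and all large $n$. Put $q=\bar d/d$. None of these choices depends on $B$.

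Draw $\vartheta$ from the density $\varepsilon^{-1/2}\cos^2\big(\pi\vartheta/(2\sqrt\varepsilon)\big)$ on $[-\sqrt\varepsilon,\sqrt\varepsilon]$. The Fisher information of this density is $\pi^2/\varepsilon$.

Given $\vartheta$, form a disjoint union of $M$ independent blocks of $n$ nodes each. With probability $q$, a block is active and carries the statistic

$$h(v)=q^{-1/2}(X_v+\vartheta).$$

Otherwise it consists of isolated nodes with $h=0$. Assign the identifiers by a uniformly random permutation.

Let $M\to\infty$ with $n$ large and fixed. By the law of large numbers, $\theta-\sqrt q\,\vartheta\to0$ in mean square, and the average degree converges to a number below $qd=\bar d$. Furthermore,

$$r_{G,h}(s_i)\le\frac{h^Te^{-s_iL}h}{Mn}\longrightarrow\phi_n(s_i)+\vartheta^2<r(s_i)-\varepsilon .$$

If $r_{G,h}(s_i)\le r(s_i)-\varepsilon$, then monotonicity gives $r_{G,h}(s)\le r(s_{i+1})\le r(s)$ for $s\in[s_i,s_{i+1})$. The instance therefore belongs to $\mathcal C$ with probability tending to 1.

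**Step 5: reduction to a forest.** Fix $B$ and a crawler with expected cost at most $B$ and MSE at most $R$ on $\mathcal C$. Stop it after $K$ operations, returning 0 if it has not finished. Clip its output $\hat\theta$ to $[-\sqrt{q\varepsilon},\sqrt{q\varepsilon}]$, which cannot increase the distance to $\sqrt q\,\vartheta$. On an instance in $\mathcal C$, the crawler is stopped early with probability at most $B/K$. Thus on the random instance,

$$E(\hat\theta-\sqrt q\,\vartheta)^2\le R+\frac{4q\varepsilon B}K+o(1),\qquad E[\text{cost}]\le B+o(1). \tag{21}$$

Here and below, $o(1)$ refers to letting first $M$ and then $n$ tend to infinity.

Now consider an ideal experiment. With probability $q$, each restart returns the root of a fresh marked tree from Step 2, carrying the statistic $q^{-1/2}(X+\vartheta)$. Otherwise it returns an isolated node with value 0. The crawler is told which case occurred.

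In the real experiment, the first $K$ restarts land in distinct blocks with probability $1-o(1)$. The crawler then sees only parts of their depth-$K$ views. The identifiers are a uniform sample without replacement, independent of these views, so the crawler could generate them itself. By Step 2, the two experiments can be coupled to agree with probability $1-o(1)$, uniformly over crawlers. The loss and the cost are bounded, so (21) also holds in the ideal experiment.

**Step 6: the information bound.** Work in the ideal experiment. In the $i$th tree encountered, the visited nodes form a subtree. Let $N_i$ be its number of edges, so that $\sum_iN_i$ is at most the number of steps. Let $\Sigma_i$ be the covariance matrix (19) on the visited nodes. It is positive definite because every $a_j<1$.

The choices of the crawler, the types of the restarts and the observed tree shapes contribute factors to the likelihood that do not depend on $\vartheta$. Each new value of $\sqrt q\,h$ contributes its conditional Gaussian density given the earlier values in the same tree. Within tree $i$, these factors multiply to the Gaussian density with mean $\vartheta\mathbf 1$ and covariance $\Sigma_i$. At most $K$ values are observed, so we may differentiate under the integral sign. The Fisher information about $\vartheta$ is therefore

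$$\mathcal I(\vartheta)=E_\vartheta\sum_i\mathbf 1^T\Sigma_i^{-1}\mathbf 1 .$$

Give each edge of the $i$th subtree length $1/d$, and apply Theorem 2.3 to the signed weights $\Sigma_i^{-1}\mathbf 1/(\mathbf 1^T\Sigma_i^{-1}\mathbf 1)$. Together with (4), this yields

$$\mathbf 1^T\Sigma_i^{-1}\mathbf 1\le\frac1{\sigma_{\tilde r}^2(N_i/d)}\le\frac{c+\bar dN_i/d}{\tilde W}=\frac{c+qN_i}{\tilde W}.$$

The expected number of trees is $q$ times the expected number of restarts. Hence

$$\mathcal I(\vartheta)\le q\,E_\vartheta[\text{cost}]/\tilde W .$$

The van Trees inequality [7] states that, for a smooth likelihood and a smooth prior density vanishing at the ends of its interval, the Bayes MSE of any estimator is at least the reciprocal of the sum of $E\,\mathcal I(\vartheta)$ and the Fisher information of the prior. Applying it to $\hat\theta/\sqrt q$ and using (21), we find

$$R+\frac{4q\varepsilon B}K+o(1)\ge\frac q{q(B+o(1))/\tilde W+\pi^2/\varepsilon}.$$

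Let $M$, then $n$, then $K$ tend to infinity, and take the infimum over crawlers. This gives

$$R(B)\ge\Big(\frac B{\tilde W}+\frac{\pi^2}{q\varepsilon}\Big)^{-1}.$$

By (18), $\liminf_{B\to\infty}B\,R(B)\ge(1-\eta)W(\bar d,r)$. Letting $\eta\downarrow0$ completes the proof. □
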